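# The Price of Sparsity in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A shifted ReLU can leave only about $m^{1-\alpha}$ of the $m$ neurons of a two-layer network active on each input, which is the basis of training algorithms with sublinear cost per iteration. On clean data this sparsity does not slow convergence. We show that it does under an adversary, and we determine by how much. For a small perturbation radius $\rho$ and dimension $d=\omega(\log m)$, adversarial training with the absolute loss in the kernel regime needs and attains
$$m^{\alpha\left(\frac{\pi}{8}\rho^2+O(\rho^{8/3})\right)}$$
iterations. The upper bound holds for all Lipschitz convex losses and all adversaries. The lower bound holds even for one training point. Against a suitable adversary, it also holds for every method that combines gradients within a polynomial coefficient budget. If $\rho=0$ or $d=o(\log m)$, then $m^{o(1)}$ iterations suffice.

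## 1 Introduction

Adversarial training [MMS+18] alternates between two players. The adversary perturbs each training point within distance $\rho$, and the learner takes a gradient step on the perturbed points. Its convergence for wide networks was first analyzed in [GCL+19]. For $n$ points that are $\gamma$-separable, [ZPD+20] proved that a two-layer ReLU network reaches robust loss $\epsilon$ in $(n/\epsilon)^{O(1/\gamma)}$ iterations. This number does not depend on the width $m$.

A separate line of work lowers the cost of an iteration. A threshold in the activation silences most neurons, and a search structure finds the remaining ones [SYZ21, ALS+23]. On clean data, [YJZ+23] showed that such sparse networks converge as fast as dense ones once the learning rate is rescaled. Gao, Qin, Song and Wang [GQSW22] brought this approach to adversarial training, using the network
$$f_W(x):=\sum_{r=1}^m a_r\,\sigma_\tau(\langle w_r,x\rangle+b_r).$$

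Their iteration bound is also independent of $m$. However, its proof takes $\tau=O(1/m)$, while the pre-activations have standard deviation $\sqrt{2/m}$. At that threshold about half of the neurons are active. This leaves a question:

> *If the threshold is high enough to make the network polynomially sparse, how many iterations does adversarial training take?*

The answer is a power of the width. Our contributions are as follows.

- We prove upper and lower bounds whose exponents agree to leading order in $\rho$. With an active fraction $p$, the iteration count is about $p^{-\pi\rho^2/8}$.
- We show that momentum, step-size schedules and replay of old examples cannot improve this exponent in the worst case over adversaries, within a coefficient budget that keeps training lazy.
- We show that the price disappears in low dimension and in the absence of an adversary.

We know of no earlier lower bound on the iteration count in terms of sparsity. The negative result of [WUMA22] is of a different kind: it finds adversarial examples for dense networks in a fixed neighborhood of the initialization.

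### 1.1 Main Result

We use $\sigma_\tau(z):=\max\{z-\tau,0\}$, as in [SYZ21]. Up to an additive constant, this is the activation $\max\{z,\tau\}$ of [GQSW22]. We do not treat the discontinuous variant that also appears there.

Fix constants $\alpha\in(0,1)$ and $\beta\in(-\alpha/2,\,1/2-\alpha)$, and set
$$\tau=2\sqrt{\alpha\ln m/m},\qquad |a_r|=m^{-\beta}.$$
The initialization of [GQSW22] is the case $\beta=1/5$, which is allowed for $\alpha<3/10$. The radius $\rho$ and the data separation $\delta>2\rho$ are constants. We let $m\to\infty$ with $n,d,1/\epsilon\le m^{o(1)}$ and $\epsilon\le 1/2$.

We write $\mathcal L_{\mathcal A}$ for the robust loss against an adversary $\mathcal A$, and $\mathcal A^*$ for the worst-case adversary. Full definitions are in Section 3. Each theorem holds with probability $1-o(1)$ over the initialization.

**Theorem 1.1 (Iteration complexity).** There are an absolute constant $C$ and a radius $\rho_0=\rho_0(\alpha,\beta)>0$ such that the following holds for $0<\rho\le\rho_0$.

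- **Part 1.** There are $\eta\le m^{\beta-1/2}$ and $T\le m^{\alpha(\pi\rho^2/8+C\rho^4)}$ such that, for every Lipschitz convex loss and every $\rho$-bounded adversary, Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathcal L_{\mathcal A}(f_{W_t})\le\epsilon .$$
Throughout training, every input activates $O(m^{1-\alpha})$ neurons.

- **Part 2.** Let $d=\omega(\log m)$, $y_i\in\{\pm1\}$ and $\ell(y,z)=|z-y|$. Run Algorithm 1 with any $\rho$-bounded adversary and any $\eta\le m^{\beta-1/2}$. If $n=1$, every $\eta>0$ is allowed. Then
$$\frac1T\sum_{t<T}\mathcal L_{\mathcal A^*}(f_{W_t})\le\frac12\quad\Longrightarrow\quad T\ge m^{\alpha(\pi\rho^2/8-4\rho^{8/3})}.$$

For $\mathcal A=\mathcal A^*$, the two parts bound the same quantity. The condition on $\eta$ says that a single step moves a neuron by at most $m^{-1/2}$, the scale of its initial entries.

**Theorem 1.2 (No acceleration).** In the setting of Part 2 with $n=1$, there is a $\rho$-bounded adversary $\mathcal A$ with the following property. Every span method (Definition 6.6) calls $\mathcal A$ at least $m^{\alpha(\pi\rho^2/8-4\rho^{8/3})}$ times before producing an iterate with $\mathcal L_{\mathcal A}\le1/2$.

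**Theorem 1.3 (When sparsity is free).** Suppose that $\rho=0$, or that $d=o(\log m)$ and $\rho<\delta/2$ is arbitrary. Then Part 1 holds with $T=m^{o(1)}$.

The case $\rho=0$ is a Lipschitz-loss counterpart of [YJZ+23], included for comparison.

**Roadmap.** Section 2 outlines the techniques, and Section 3 gives definitions and tools. Section 4 constructs a robust network near the initialization. Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Technique Overview

This section is informal. Put $\mu=\alpha\rho^2\ln m/8$, so that the target iteration count is $e^{\pi\mu}$.

**Technique I: Reduction to a norm.** As in [GCL+19, ZPD+20], we couple the network to its linearization and apply online gradient descent. The iteration count is then at most about the squared norm of a robust fit, suitably normalized.

For the converse, a large step overshoots on its own example, so low robust loss forces small steps. As in the perceptron argument [Nov62], the squared norm then grows only linearly in time.

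**Technique II: Harmonic measure.** In high dimension, two typical perturbations of radius $\rho$ share about an $e^{-2\mu}$ fraction of their active neurons. This suggests $e^{2\mu}$ iterations. That is an underestimate, because the network must also be flat inside the ball.

Average the network over perturbations of squared radius $\rho^2z$. The result behaves like an analytic function of $z$, bounded by its norm times $e^{-\mu\operatorname{Re}z}$ in the right half-plane. The two-constants theorem (see [Ran95]) in a slit half-plane shows that such a function stays near $1$ on $[0,1]$ only if its norm is at least about $e^{\pi\mu/2}$. Extremal problems of this type are classical in weighted approximation [ST97].

**Technique III: An extremal contour integral.** Following [ALL19], we represent the fit as a weighted average of activation indicators. Our weight is a contour integral. One contour bounds its norm by about $e^{\pi\mu/2}$, and another shows that it produces a step function. The shift between them is modeled on the identity for Macdonald functions (see [Wat44])
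$$\int_0^\infty\cos(x\sinh u)\cos(\mu u)\,du=\cosh(\pi\mu/2)\int_0^\infty e^{-x\cosh u}\cos(\mu u)\,du .$$

## 3 Preliminaries

### 3.1 Notations

For a matrix $V$ with columns $v_r$, let $\|V\|_{2,\infty}:=\max_r\|v_r\|_2$. Matrix inner products are Frobenius inner products.

All statements are for large $m$. Asymptotic notation may depend on $\alpha,\beta,\rho,\delta$, except that the constants in $O(\rho^4)$ and $O(L^2)$ are absolute. We decrease $\rho_0$ finitely many times as needed.

### 3.2 Network function and robust loss

Let $\mathcal X:=\{x\in\mathbb R^d:\|x\|_2=1,\ x_d=1/2\}$. The data satisfy $x_i\in\mathcal X$, $|y_i|\le1$, and $\|x_i-x_j\|_2\ge\delta$ for $i\neq j$. Put $\gamma:=\delta(\delta-2\rho)$ and $\mathcal B_i:=\{x\in\mathcal X:\|x-x_i\|_2\le\rho\}$.

**Definition 3.1 (Initialization).** Independently, $w_{r,0}\sim\mathcal N(0,I_d/m)$, $b_r\sim\mathcal N(0,1/m)$, and $a_r$ is uniform on $\{\pm m^{-\beta}\}$. Only $W$ is trained.

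**Definition 3.2 (Loss and adversary).** A Lipschitz convex loss $\ell(y,z)$ is nonnegative, is convex and $1$-Lipschitz in $z$, and has $\ell(y,y)=0$. We write $\ell'$ for its right derivative in $z$. A $\rho$-bounded adversary returns a point $\mathcal A(f,x_i,y_i)\in\mathcal B_i$, and
$$\mathcal L_{\mathcal A}(f):=\frac1n\sum_{i=1}^n\ell\big(y_i,f(\mathcal A(f,x_i,y_i))\big).$$
The worst-case adversary $\mathcal A^*$ maximizes each term.

### 3.3 Adversarial training algorithm

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Obtain $\tilde x_i=\mathcal A(f_{W_t},x_i,y_i)$ for each $i\in[n]$.
2. Set $W_{t+1}=W_t-\frac\eta n\sum_i\ell'(y_i,f_{W_t}(\tilde x_i))\,\nabla_Wf_{W_t}(\tilde x_i)$.

This is the update of [GQSW22]. Their half-space reporting structure locates the active neurons and does not change the iterates.

### 3.4 Rescaling

Let $\bar x:=(x,1)/\sqrt2$, so that $\langle\bar x,\bar x'\rangle=1-\|x-x'\|_2^2/4\in[1/4,1]$. Define
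$$\xi_r:=\sqrt m\,(w_{r,0},b_r),\quad Z_r(x):=\langle\xi_r,\bar x\rangle,\quad v_r:=\sqrt{m/2}\,(w_r-w_{r,0}),\quad \bar a_r:=\sqrt{2/m}\,a_r .$$
The $\xi_r$ are standard Gaussian vectors. We write $\xi$ and $Z(x)$ for a generic copy. With $B:=\sqrt{2\alpha\ln m}$, the network is
$$f(x;V)=\sum_r\bar a_r\max\{Z_r(x)+\langle v_r,x\rangle-B,\,0\}.$$

Let $Q(x;V):=\{r:Z_r(x)+\langle v_r,x\rangle>B\}$ be the activated set. Column $r$ of the gradient $\nabla f(x;V)$ is $\bar a_rx\,\mathbf 1[r\in Q(x;V)]$. The *pseudo-network* is $g(x;V):=\langle\nabla f(x;0),V\rangle$. We also set
$$p:=\Pr[Z(x)>B],\quad k:=mp,\quad a:=|\bar a_r|,\quad \kappa:=a^2k,$$
$$R:=(ak)^{-2/3},\qquad \mathcal V:=\{V:\|V\|_{2,\infty}\le R\}.$$

Let $c_0:=\frac12\min\{\frac12-\alpha-\beta,\ \beta+\frac\alpha2\}>0$. Since $p=\Theta(m^{-\alpha}/B)$,
$$ak\ge m^{c_0},\qquad a\sqrt k\le m^{-c_0},\qquad \sqrt k\ge m^{2c_0},\qquad Rk\ge\sqrt k. \tag{1}$$

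With $\bar\eta:=\eta m\kappa/2$ and $V_0=0$, Algorithm 1 becomes
$$V_{t+1}=V_t-\frac{\bar\eta}{\kappa}G_t,\qquad G_t:=\frac1n\sum_i\ell'(y_i,f(\tilde x_i;V_t))\,\nabla f(\tilde x_i;V_t).$$
One step moves each column by at most $\bar\eta/(ak)$. Therefore
$$t\bar\eta\le m^{c_0/3}\quad\Longrightarrow\quad V_t\in\mathcal V. \tag{2}$$

### 3.5 Tools from previous work

For standard Gaussians $Z,Z'$ with correlation $\chi\geq 0$, and for $y\ge0$,
$$\Pr[Z>B+y\mid Z>B]\le e^{-By},\qquad \Pr[Z>y,\,Z'>y]\le e^{-y^2/(1+\chi)}. \tag{3}$$
Also, $\Pr[|Z-B|\le R]=O(BRp)$.

By Mehler's formula, $K(\chi):=\Pr[Z>B,Z'>B]$ is a power series in $\chi$ with nonnegative coefficients summing to $p$. Define the normalized kernel $H(\chi):=(2\chi-1)K(\chi)/p$. For complex $|\chi|\le1$,
$$|H(\chi)|\le 3K(|\chi|)/p\le O(B)\,e^{-B^2(1-|\chi|)/4}, \tag{4}$$
where the second step uses (3) and $\frac1{1+y}\ge\frac12+\frac{1-y}4$.

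**Lemma 3.3 (Relative deviations; [BBL05, Theorem 5.1] with Sauer's lemma).** Take $m$ i.i.d. samples and a class of sets of VC dimension $D\geq1$. With probability at least $1-1/m$, every set $A$ in the class contains
$$m\Pr[A]\pm O\big(\sqrt{m\Pr[A]D\ln m}+D\ln m\big)$$
samples.

We use this with $D=O(d)$ and $\Pr[A]=O(p)$. The error is then $\sqrt k\,m^{o(1)}$.

### 3.6 Coupling with the pseudo-network

The next lemma adapts the uniform coupling of [ZPD+20] to a high threshold.

**Lemma 3.4.** With probability $1-o(1)$, the following hold for all $x,x'\in\mathcal X$ and $V,V'\in\mathcal V$.

- (a) $Q(x;V)$ contains $(\frac12+o(1))k$ neurons of each output sign. It differs from $Q(x;0)$ in at most $Rk\,m^{o(1)}$ neurons.
- (b) $|f(x;V')-\langle\nabla f(x;V),V'\rangle|\le m^{-c_0/4}$.
- (c) $|\kappa^{-1}\langle\nabla f(x;0),\nabla f(x';0)\rangle-H(\langle\bar x,\bar x'\rangle)|\le m^{-c_0}$.
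- (d) If $\|x-x'\|_2\ge\delta-2\rho$, then at most $k\,m^{-\Omega(1)}$ neurons have both $Z_r(x)>B-1$ and $Z_r(x')>B-1$.

*Proof.* Apply Lemma 3.3 to intersections of two half-spaces in $\xi$, with or without a prescribed output sign. Then (c) follows from (1), and (d) follows from (1) and (3).

At most $Rk\,m^{o(1)}$ neurons satisfy $|Z_r(x)-B|\le R$. Every other neuron has the same activation status throughout $\mathcal V$. This gives (a), and also
$$|f(x;V')-f(x;0)-\langle\nabla f(x;V),V'\rangle|\le 2aR\cdot Rk\,m^{o(1)}\le m^{-c_0/3+o(1)}.$$

It remains to bound $f(x;0)$. Let $N_\pm(y)$ count the neurons of output sign $\pm$ with $Z_r(x)>y$. With probability $1-o(1)$, we have $\max_r\|\xi_r\|_2\le m^{o(1)}$. Hence
$$|f(x;0)|=a\Big|\int_B^\infty(N_+(y)-N_-(y))\,dy\Big|\le a\sqrt k\,m^{o(1)}\le m^{-c_0+o(1)},$$
where the second step uses Lemma 3.3 and $\mathbb EN_+(y)=\mathbb EN_-(y)$. This proves (b). ∎

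We work on this event from now on. By (a), $\|G_t\|_F^2\le2\kappa$ whenever $V_t\in\mathcal V$.

## 4 Existence of a Robust Network Near Initialization

Section 4.1 defines profiles, which are robust fits of infinite width. Sections 4.2 and 4.3 construct them. Section 4.4 passes to finite width.

### 4.1 Definitions

**Definition 4.1.** A function $h:\mathbb R^{d+1}\to\mathbb R$ is a *profile of cost $P$* if $\mathbb E[h(\xi)^2]\le pP$, $\|h\|_\infty\le m^{c_0/4}$, and
$$\big|\mathbb E[h(\xi)\mid Z(x)>B]-y_i\big|\le m^{-\Omega(1)}$$
uniformly over $i\in[n]$ and $x\in\mathcal B_i$.

### 4.2 An extremal step function

**Lemma 4.2.** For $0<\rho\le\rho_0$, there is a profile of cost $m^{\alpha(\pi\rho^2/8+O(\rho^4))}$.

*Proof.* Put $L:=\rho^2/4$, $q:=1-L$ and $L'':=(\delta-\rho)^2/4>L$. Fix $L'$ with $L<L'<\min\{L+L^2,L''\}$.

Let $S,Z$ be standard Gaussians with correlation $1-\zeta$, where $0\le\zeta\le3/4$. We will construct a function of $S$ whose mean given $Z>B$ is near $1$ for $\zeta\le L$ and near $0$ for $\zeta\ge L''$.

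**Step 1: Definition and norm.** Let
$$\lambda(s):=\frac{1-\cos(s/2)+\sin(s/2)}{2q},\qquad \lambda_0:=\frac1{2q}\le\frac23 .$$
Direct calculation gives, for $s=\sigma+iu$,
$$\lambda-q\lambda^2=\frac{\sin s}{4q},\qquad \operatorname{Re}\lambda=\lambda_0\Big(1-\big(\cos\tfrac\sigma2-\sin\tfrac\sigma2\big)\cosh\tfrac u2\Big). \tag{5}$$
Thus $\operatorname{Re}\lambda\le\lambda_0$ for $|\sigma|\le\pi/2$, with equality at $\sigma=\pi/2$. At $\sigma=0$, we have $\operatorname{Re}\lambda\le0$. Define
$$h_0(S):=\frac1{2\pi i}\int_{\operatorname{Re}s=\pi/2}\exp\Big(B\lambda(s)(S-B)+B^2\Big(\frac{L's}{4q}+L^2s^2\Big)\Big)\frac{ds}s ,$$
with the line oriented upward. This function is real by conjugation symmetry. Taking absolute values under the integral gives
$$|h_0(S)|\le\Lambda e^{B\lambda_0(S-B)},\qquad \Lambda:=e^{B^2\left(\frac{\pi L'}{8q}+\frac{\pi^2L^2}4\right)}=e^{B^2(\pi L/8+O(L^2))}. \tag{6}$$
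Therefore
$$\mathbb E[h_0(S)^2]\le\Lambda^2e^{2B^2(\lambda_0^2-\lambda_0)}=e^{B^2(-1/2+\pi L/4+O(L^2))}=m^{-\alpha}\,m^{\alpha(\pi\rho^2/8+O(\rho^4))}, \tag{7}$$
where the first step is the Gaussian moment generating function, and the second uses $\lambda_0=1/2+O(L)$.

**Step 2: The conditional mean.** For complex $\lambda$ with $\operatorname{Re}\lambda\le2/3$, conditioning on $Z$ gives
$$\mathbb E[e^{B\lambda(S-B)}\mid Z>B]=e^{-B^2\zeta(\lambda-(1-\zeta/2)\lambda^2)}M(\lambda), \tag{8}$$
where $M(\lambda):=\mathbb E[e^{B\lambda(1-\zeta)(Z-B)}\mid Z>B]$. The function $M$ is entire and $M(0)=1$. By (3), $|M(\lambda)|\le3$ for $\operatorname{Re}\lambda\le 2/3$.

By Fubini's theorem,
$$F(\zeta):=\mathbb E[h_0(S)\mid Z>B]=\frac1{2\pi i}\int_{\operatorname{Re}s=\pi/2}e^{B^2\Psi(s)}M(\lambda(s))\frac{ds}s,$$
where
$$\Psi(s):=\frac{L's}{4q}+L^2s^2-\zeta\big(\lambda(s)-(1-\zeta/2)\lambda(s)^2\big).$$

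**Step 3: The range $\zeta\ge2L$.** On the line of integration,
$$\operatorname{Re}\big(\lambda-(1-\zeta/2)\lambda^2\big)\ge\lambda_0-\lambda_0^2=\tfrac14-O(L^2).$$
Hence $|F(\zeta)|\le3\Lambda e^{-B^2(L/2-O(L^2))}$. This is $m^{-\Omega(1)}$, because $\pi/8<1/2$.

**Step 4: The ranges $\zeta\le L$ and $L''\le\zeta\le2L$.** Here $\varphi:=(1-\zeta/2)/q\ge1$. By (5),
$$\Psi(s)=\frac{L's}{4q}+L^2s^2-\frac{\zeta\varphi}{4q}\sin s+\zeta(\varphi-1)\lambda(s).$$
Since $\operatorname{Re}\sin s=\sin\sigma\cosh u$, we get $\operatorname{Re}\Psi\le O(1)-L^2u^2$ for $0\le\sigma\le\pi/2$. We also get $\operatorname{Re}\Psi(iu)\le-L^2u^2$.

At the origin, $\Psi(0)=0$ and $\Psi'(0)=(L'-\zeta)/(4q)$. So for some constant $c>0$, we have $\Psi'(0)\ge c$ in the first range and $\Psi'(0)\le-c$ in the second. Below, take the minus sign in the first range and the plus sign in the second.

Let $C_1$ bound $|\Psi''|$ on $|s|\le2$, uniformly in $\zeta$. For $|u|\le1$ and $0\le\sigma\le\sigma_0$,
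$$\operatorname{Re}\Psi(\pm\sigma+iu)\le-L^2u^2-c\sigma+C_1\sigma(|u|+\sigma)\le-\tfrac12L^2u^2-\tfrac12c\sigma,$$
where the first step integrates $\Psi'$ horizontally, and the second holds by AM–GM for a small constant $\sigma_0>0$.

Move the contour to $s=\pm\sigma_0\max\{1-|u|,0\}+iu$. The Gaussian decay in the strip justifies the move. On the new contour, $|s|=\Omega(1)$ and $\operatorname{Re}\Psi\le-\Omega(1+u^2)$, so the integral there is $m^{-\Omega(1)}$ in absolute value. The move crosses the pole at $0$ only in the first range, and the residue is $1$. Together with Step 3, this gives
$$F(\zeta)=1\pm m^{-\Omega(1)}\ \text{ for }\zeta\le L,\qquad |F(\zeta)|\le m^{-\Omega(1)}\ \text{ for }\zeta\ge L''. \tag{9}$$

**Step 5: Truncation.** Let $h_1(S):=h_0(S)\,\mathbf 1[S\le(1+6L)B]$. By (6), and by (8) with $\lambda=2/3$,
$$\mathbb E[|h_0-h_1|\mid Z>B]\le3\Lambda e^{-6LB^2(2/3-\lambda_0)}=3\Lambda e^{-B^2(L-O(L^2))}=m^{-\Omega(1)}.$$
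Moreover, $\|h_1\|_\infty\le\Lambda e^{6\lambda_0LB^2}\le m^{2\alpha\rho^2}$.

Set $h(\xi):=\sum_jy_jh_1(Z(x_j))$. For $x\in\mathcal B_i$, the $j$-th term corresponds to $\zeta=\|x-x_j\|_2^2/4$. This is at most $L$ if $j=i$, and at least $L''$ otherwise. The lemma now follows from (7), (9) and $n\le m^{o(1)}$. ∎

### 4.3 Clean data and low dimension

**Lemma 4.3.** If $\rho=0$ or $d=o(\log m)$, there is a profile of cost $m^{o(1)}$.

*Proof.* Let $j(\xi)$ maximize $Z(x_j)$. Let $h(\xi):=y_{j(\xi)}$ if $Z(x)>B$ for some $x\in\bigcup_i\mathcal B_i$, and let $h(\xi):=0$ otherwise.

Fix $x\in\mathcal B_i$ and $j\ne i$. Given $Z(x)=z>B$, the difference $Z(x_i)-Z(x_j)$ is Gaussian with mean at least $B\gamma/4$ and variance at most $2$. So $h(\xi)=y_i$ except with conditional probability at most $ne^{-B^2\gamma^2/64}=m^{-\Omega(1)}$.

If $\rho=0$, then $\mathbb E[h^2]\le np$. If $d=o(\log m)$, the chi-square Chernoff bound gives
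$$\mathbb E[h^2]\le\Pr[\|\xi\|_2>B]\le\Big(\frac{eB^2}{d+1}\Big)^{(d+1)/2}e^{-B^2/2}=p\,m^{o(1)}.\qquad∎$$

### 4.4 Putting it all together

**Lemma 4.4.** Suppose there is a profile $h$ of cost $P$. With probability $1-o(1)$, some $V^*\in\mathcal V$ satisfies $\kappa\|V^*\|_F^2\le P\ln m$ and $|f(x;V^*)-y_i|\le m^{-\Omega(1)}$ for all $i$ and $x\in\mathcal B_i$.

*Proof.* Let $v_r^*:=\frac{2h(\xi_r)}{\bar a_rk}(0,\dots,0,1)$. Then $V^*\in\mathcal V$ by (1). Since $\mathbb E[\kappa\|V^*\|_F^2]\le4P$, Markov's inequality gives the norm bound.

Because $x_d=1/2$,
$$g(x;V^*)=\frac1k\sum_rh(\xi_r)\,\mathbf 1[Z_r(x)>B].$$
Its mean is $\mathbb E[h\mid Z(x)>B]$.

The level sets of $h$ are nested, so the sets $\{\pm h>y\}\cap\{Z(x)>B\}$ form a class of VC dimension $O(d)$. Apply Lemma 3.3 and integrate over $y\in[0,\|h\|_\infty]$. Uniformly in $x$, the value $g(x;V^*)$ is within $\|h\|_\infty m^{o(1)}/\sqrt k=m^{-\Omega(1)}$ of its mean. Lemma 3.4(b) transfers this to $f$. ∎

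## 5 Convergence Analysis

This section turns Lemma 4.4 into an iteration bound by the regret argument of [Zin03].

*Proof of Theorem 1.1 (Part 1) and Theorem 1.3.* Take the cost $P$ from Lemma 4.2 or Lemma 4.3. Set $\bar\eta:=\epsilon/4$ and $T:=\lceil8P\ln m/\epsilon^2\rceil$.

Then $\eta\le m^{\beta-1/2}$ and $T\le m^{c_0/4}$. By (2), all iterates lie in $\mathcal V$, so Lemma 3.4(a) gives the sparsity claim. Moreover,
$$\begin{aligned}\frac1T\sum_{t<T}\mathcal L_{\mathcal A}(f_{W_t})&\le\frac1T\sum_{t<T}\langle G_t,V_t-V^*\rangle+m^{-\Omega(1)}\\&\le\frac{\kappa\|V^*\|_F^2}{2\bar\eta T}+\bar\eta+m^{-\Omega(1)}\\&\le\epsilon ,\end{aligned}$$
where the first step uses convexity of $\ell$, Lemma 3.4(b) and Lemma 4.4. The second step telescopes $\|V_t-V^*\|_F^2$ and uses $\|G_t\|_F^2\le2\kappa$. The third step is the choice of $\bar\eta$ and $T$. ∎

## 6 Lower Bounds

Section 6.1 treats a one-dimensional extremal problem. Section 6.2 uses it to build a finite set of perturbations that is hard to fit. Section 6.3 applies this set to Algorithm 1, and Section 6.4 applies it to span methods.

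Throughout, $d=\omega(\log m)$, the loss is the absolute loss, $y_i\in\{\pm 1\}$, and
$$\mu:=\frac{B^2\rho^2}{16},\qquad\Delta:=2\rho^{2/3}\le\frac1{10},\qquad A:=e^{\frac\pi2(1-4\Delta)\mu},\qquad N:=\big\lfloor e^{\pi(1-5\Delta)\mu}\big\rfloor .$$
For small $\rho_0$, we have $N\le m^{c_0/8}$. Since $10\pi/8<4$, it suffices to prove lower bounds of the form $N\,m^{-o(1)}$.

### 6.1 Analytic functions that are flat on an interval

Let $\mathcal D:=\{z\in\mathbb C:\operatorname{Re}z\ge\Delta,\ |z|\le2/\Delta\}$. For $F$ analytic near $\mathcal D$, put
$$\|F\|_\mu:=\sup_{z\in\mathcal D}|F(z)|e^{\mu\operatorname{Re}z}.$$

**Lemma 6.1.** If $|F-1|\le2/3$ on $[\Delta,1]$, then $\|F\|_\mu\ge A$.

*Proof.* Let $l:=1-2\Delta$, and let $U$ be the half-disc $\{\operatorname{Re}w>0,\ |w|<1/\Delta\}$. The map $z(w):=\Delta+\sqrt{w^2+l^2}$, with the principal root, is analytic on $U$ and extends continuously to $\overline U$.

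The identity $2(\operatorname{Re}\sqrt y)^2=|y|+\operatorname{Re}y$ gives $\operatorname{Re}z(w)\ge\Delta+\operatorname{Re}w$. Also $|z(w)|\le 2/\Delta$, so $z(\overline U)\subset\mathcal D$. The segment $I:=[-il,il]$ and the point $w=\Delta$ are both mapped into $[\Delta,1]$.

Put $G(w):=\frac12F(z(w))e^{\mu w}$ and $M:=\max\{1,\|F\|_\mu\}$. Then $|G|\le M$ on $\overline U$, $|G|\le1$ on $I$, and $|G(\Delta)|\ge e^{\mu\Delta}/6$.

Let $\phi(w):=1-\vartheta(w)/\pi$, where $\vartheta(w)$ is the angle that $I$ subtends at $w$. This function is bounded and harmonic in $U$. Apart from the two endpoints of $I$, its boundary values are:

- $0$ on $I$;
- $1$ on the rest of the imaginary axis;
- at least $1-\frac2\pi\arcsin\Delta\ge1-\Delta$ on the arc.

The maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points. It gives $\ln|G|\le\frac{\phi}{1-\Delta}\ln M$ in $U$.

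At $w=\Delta$, we have $\phi(\Delta)=\frac2\pi\arctan(\Delta/l)\le\frac{2\Delta}{\pi l}$. Therefore
$$\ln M\ge\frac\pi2(1-\Delta)(1-2\Delta)\Big(\mu-\frac{\ln6}\Delta\Big)\ge\ln A,$$
where the second step holds once $\mu\ge2/\Delta^2$. Since $A>1$, the lemma follows. ∎

**Lemma 6.2 (Dual measure).** There is a real signed measure $\nu$ on $[\Delta,1]$ of total variation $1$ such that $\int d\nu\ge2/3$, and $|\int F\,d\nu|\le\|F\|_\mu/A$ for every $F$ analytic near $\mathcal D$.

*Proof.* Consider the convex set $\mathcal K:=\{\operatorname{Re}F|_{[\Delta,1]}:\|F\|_\mu<A\}$ in $C([\Delta,1])$. On the real axis, $\operatorname{Re}F$ agrees with the analytic function $\frac12(F(z)+\overline{F(\bar z)})$, whose norm is no larger. By Lemma 6.1, $\mathcal K$ misses the ball of radius $2/3$ around the constant $1$.

The Hahn–Banach and Riesz theorems give a measure $\nu$ of total variation $1$ with
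$$\sup_{\psi\in\mathcal K}\int\psi\,d\nu\le\int d\nu-\frac23\le1 .$$
Taking $\psi=0$ gives the first claim. Multiplying $F$ by complex scalars gives the second. ∎

### 6.2 A hard set of perturbations

**Lemma 6.3.** Each $\mathcal B_i$ contains points $x^1,\dots,x^N$, with signs $s\in\{\pm1\}^N$, such that the matrix $\mathsf H:=\big(H(\langle\bar x^j,\bar x^l\rangle)\big)_{j,l}$ satisfies
$$\sum_js_j\ge0.65N,\qquad s^\top\mathsf Hs\le4N,\qquad\mathsf H\succeq\tfrac12I.$$
The points do not depend on the initialization.

*Proof.* Write $x_i=(\frac{\sqrt3}2u,\frac12)$ with $u$ a unit vector. Put
$$C(z):=1-\tfrac23\rho^2z,\qquad S(z):=\tfrac{2\rho}{\sqrt3}\sqrt z\sqrt{1-\rho^2z/3}.$$
Both functions are analytic near $\mathcal D$, and $C^2+S^2=1$. For a unit vector $e\perp u$ and $z\in[\Delta,1]$, the point
$$x(z,e):=\Big(\tfrac{\sqrt3}2\big(C(z)u+S(z)e\big),\tfrac12\Big)$$
lies in $\mathcal B_i$, at squared distance $\rho^2z$ from $x_i$. For two such points with $\langle e,e'\rangle=\theta$, the correlation $\langle\bar x,\bar x'\rangle$ is
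$$\begin{aligned}\chi(z,z',\theta)&=\tfrac58+\tfrac38\big(C(z)C(z')+S(z)S(z')\theta\big)\\&=1-\tfrac{\rho^2}4(z+z')+\tfrac{\rho^4}6zz'+\tfrac38S(z)S(z')\theta .\end{aligned}$$

Choose unit vectors $e_1,\dots,e_N\perp u$ whose pairwise inner products are at most $\theta_0=O(\sqrt{\log m/d})=o(1)$ in absolute value. Random unit vectors have this property with high probability.

**The sign vector.** For $z,z'\in\mathcal D$ and $|\theta|\le\theta_0$,
$$|\chi|\le1-\tfrac{\rho^2}4\operatorname{Re}(z+z')+\tfrac{7\rho^4}{6\Delta^2}+o(1)\le1-\tfrac{\rho^2}4\big(\operatorname{Re}(z+z')-\Delta\big)<1,$$
where the first step uses $|1-w|\le1-\operatorname{Re}w+|w|^2/2$, and the second uses $\rho^2=\Delta^3/8$.

So $H(\chi)$ is analytic near $\mathcal D\times\mathcal D$. By (4),
$$|H(\chi)|\le O(B)\,e^{\Delta\mu}e^{-\mu\operatorname{Re}(z+z')}.$$
Applying Lemma 6.2 in each variable gives
$$\Big|\iint H(\chi(z,z',\theta))\,d\nu(z)\,d\nu(z')\Big|\le\frac{O(B)\,e^{\Delta\mu}}{A^2}\le\frac1N .$$

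Draw $z_1,\dots,z_N$ independently from $|\nu|$. Set $x^j:=x(z_j,e_j)$ and $s_j:=\frac{d\nu}{d|\nu|}(z_j)$. The matrix $\mathsf H$ is a Gram matrix with unit diagonal, so $s^\top\mathsf Hs$ is nonnegative with mean at most $2N$. It is therefore at most $4N$ with probability at least $1/2$.

Since $\mathbb E s_j\ge2/3$, we have $\sum_js_j\ge0.65N$ with probability $1-o(1)$. Fix an outcome with both properties.

**The least eigenvalue.** Expand $H(\chi(z,z',\theta))=\sum_{q\ge0}H_q(z,z')\theta^q$ for $z,z'\in[\Delta,1]$. Both $\chi$ and $2\chi-1$ have nonnegative coefficients as polynomials in $C(z)C(z')$ and $S(z)S(z')\theta$. Hence each $H_q$ is a positive semidefinite kernel with nonnegative values. Taking $\theta=1$ gives $\sum_qH_q(z,z')\le1$, with equality when $z=z'$.

We have $\chi(z,z,\frac12)=1-\frac3{16}S(z)^2\le1-\Omega(1)$. So (4) gives $\sum_qH_q(z,z)2^{-q}\le m^{-c}$ for a constant $c>0$. With $J:=\lceil c\ln m\rceil$, it follows that
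$$\sum_{q<J}H_q(z,z)\le2^Jm^{-c}=o(1).$$

The terms with $q<J$ contribute a positive semidefinite matrix to $\mathsf H$. The remaining terms contribute a matrix with diagonal entries $1-o(1)$ and off-diagonal entries at most $\theta_0^J=m^{-\omega(1)}$ in absolute value. Gershgorin's theorem completes the proof. ∎

Let $\widehat{\mathsf H}$ be the Gram matrix of the vectors $\kappa^{-1/2}\nabla f(x^j;0)$. By Lemma 3.4(c), $\|\widehat{\mathsf H}-\mathsf H\|\le Nm^{-c_0}=o(1)$. Thus
$$s^\top\widehat{\mathsf H}s\le5N,\qquad\widehat{\mathsf H}\succeq\tfrac13I. \tag{10}$$

**Corollary 6.4.** If $|g(x^j;V)-y_i|\le0.6$ for all points of the hard set of $\mathcal B_i$, then $\kappa\|V\|_F^2\ge N/2000$.

*Proof.* We have
$$0.05N\le y_i\sum_js_j\,g(x^j;V)\le\|V\|_F\sqrt{5\kappa N},$$
where the first step uses Lemma 6.3, and the second uses Cauchy–Schwarz and (10). ∎

### 6.3 Lower bound for adversarial training

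Write $E_t:=\mathcal L_{\mathcal A^*}(f_{W_t})$. We first show that the robust loss controls the step size.

**Lemma 6.5 (Overshoot).** Suppose $V_t\in\mathcal V$, and that $n=1$ or $\eta\le m^{\beta-1/2}$. Then $\bar\eta\le3n(E_t+E_{t+1})$.

*Proof.* Fix $i$ and let $\varsigma_i:=-\ell'(y_i,f(\tilde x_i;V_t))\in\{\pm1\}$. We bound the change in $\varsigma_if(\tilde x_i;\cdot)$ neuron by neuron. Call a neuron *shared* if it lies in $Q(\tilde x_j;V_t)$ for some $j\ne i$.

Every unshared neuron contributes a nonnegative amount. It contributes exactly $\bar\eta/(nk)$ if it lies in $Q(\tilde x_i;V_t)$ and has output sign $\varsigma_i$.

Shared neurons exist only when $n\ge2$. In that case, the step moves each column by at most $1/\sqrt2$. A shared neuron matters only if it is active on $\tilde x_i$ before or after the step. This forces $Z_r(\tilde x_i)>B-1$ and $Z_r(\tilde x_j)>B-1$ for some $j\neq i$. By Lemma 3.4(d), there are at most $nk\,m^{-\Omega(1)}$ such neurons. Each changes the output by at most $\bar\eta/k$.

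By Lemma 3.4(a), we conclude that
$$|f(\tilde x_i;V_{t+1})-f(\tilde x_i;V_t)|\ge\frac{\bar\eta}{3n}.$$
The left side is at most the sum of the two worst-case errors on $\mathcal B_i$. Averaging over $i$ proves the lemma. ∎

*Proof of Theorem 1.1 (Part 2).* Suppose $\sum_{t<T}E_t\le T/2$. We may assume $T\le N$. Since $E_0=1\pm o(1)$, we have $T\ge2$.

Lemma 6.5 at $t=0$ gives $\bar\eta\le3nT/2$. Then $T\bar\eta\le 2nN^2\le m^{c_0/3}$, so all iterates lie in $\mathcal V$ by (2). Lemma 6.5 therefore applies at every step. Averaging it over $t\le T-2$ gives $\bar\eta\le6n$.

We have $\varsigma_if(\tilde x_i;V_t)\le\varsigma_iy_i\le1$. By Lemma 3.4(b), $-\langle G_t,V_t\rangle\le2$. Hence
$$\kappa\|V_{t+1}\|_F^2-\kappa\|V_t\|_F^2=-2\bar\eta\langle G_t,V_t\rangle+\frac{\bar\eta^2}\kappa\|G_t\|_F^2\le4\bar\eta+2\bar\eta^2\le96n^2 .$$

For some $t<T$ and some $i$, we have $|f(\cdot;V_t)-y_i|\le1/2$ on all of $\mathcal B_i$. Lemma 3.4(b) and Corollary 6.4 then give $96n^2T\ge N/2000$. ∎

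### 6.4 Lower bound for span methods

We use the linear-span model of first-order optimization [Nes04], with a budget that keeps the weights near the initialization. Here $n=1$.

**Definition 6.6 (Span method).** The method starts at $V_0=0$. In any round, it may call the adversary on the current network and store the returned example. Each new iterate is a finite sum
$$V_{t+1}=\frac1\kappa\sum_jc_j\nabla f(x_j';V_{t_j}),\qquad t_j\le t,\qquad\sum_j|c_j|\le m^{c_0/4},$$
where the $x_j'$ are stored examples. The coefficients may be chosen afresh in each round by any rule.

The run in Section 5 is a span method. So are its variants with momentum, line search or replay, as long as they respect the budget.

*Proof of Theorem 1.2.* Let $\mathcal A$ return a point of largest loss in the hard set of Lemma 6.3. By (1) and the budget, every iterate lies in $\mathcal V$.

Suppose an iterate $V$, produced after $T$ calls, has $\mathcal L_{\mathcal A}\le1/2$. In the sum defining $V$, replace every gradient by the gradient at the initialization, and call the result $\overline V$. By Lemma 3.4(a),
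$$\sqrt\kappa\,\|V-\overline V\|_F\le m^{c_0/4}\sqrt R\,m^{o(1)}=o(1).$$
Together with Lemma 3.4(b), this gives $|g(x^j;\overline V)-y_1|\le0.6$ on the whole hard set.

Now $\overline V$ lies in the span of the vectors $\nabla f(x^j;0)$, where $j$ ranges over a set $\mathcal J$ of size at most $T$. Let $\mathbf g:=(g(x^j;\overline V))_{j\in\mathcal J}$. Then
$$\frac N{2000}\le\kappa\|\overline V\|_F^2=\mathbf g^\top(\widehat{\mathsf H}_{\mathcal J\mathcal J})^{-1}\mathbf g\le3\cdot1.6^2\,T,$$
where the first step is Corollary 6.4, the second is the formula for the norm of a vector in a span, and the third uses (10). ∎

## 7 Conclusion

In high dimension, keeping only a fraction $p$ of the neurons active costs adversarial training about $p^{-\pi\rho^2/8}$ iterations. In this regime, polynomial sparsity and a width-independent iteration count are therefore incompatible. Sparsity still pays at small radius: the total number of neuron updates is about $nm\,p^{1-\pi\rho^2/8}$, apart from the cost of attacking and of locating active neurons.

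Our exponents agree to leading order as $\rho\to0$, and the exact exponent at a fixed radius remains open. The lower bounds use the absolute loss, which penalizes overshooting, and an output scale in the kernel regime. They make no claim about one-sided losses or feature learning.
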